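\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\vtb}{\bar{\boldsymbol{\theta}}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Short Convergence Proof for Distributed Iterative Hard Thresholding in Tobit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhu and Lian (2024) showed that Iterative Hard Thresholding (IHT) estimates a sparse Tobit model at a near-minimax rate, on one machine or on many. Their proof expands the gradient about the true parameter and leads to a quadratic recursion, which needs a warm start. We give a simpler proof. At every feasible parameter the sample Hessian lies between two fixed matrices, and this makes the recursion linear. The distributed case takes one further application of Bernstein's inequality. All three of their error bounds follow, without the quadratic terms and without a consistent initial value. Two iteration counts in their statements are too small in part of the stated range. We show this by an example and give valid counts.
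\end{abstract}

\noindent\textbf{\textit{Keywords---}} Censored regression; Distributed optimization; Hard thresholding; Linear convergence.

\section{Introduction}\label{sec:intro}

A response is left-censored when all values below a known limit are reported as that limit. Viral loads measured by an assay of limited sensitivity are a typical case. The model of \citet{tobin} is the classical description of such data. When covariates outnumber observations it has to be fitted under a sparsity assumption, and when the observations are held at several sites it should be fitted with little communication.

\citet{jz} developed penalized estimators for the high-dimensional Tobit model. \citet{yzl}, cited below as YZL, used the IHT algorithm of \citet{bd} instead, and distributed it by means of the surrogate likelihood of \citet{jly} and \citet{wksz}.\footnote{All comparisons refer to the arXiv text of YZL. We have not examined the later journal version, which has H.~Lin and Z.~Fan as additional authors.} With sparsity $s$, dimension $d$, and $N$ observations in blocks of size $n$, they obtained the rate $\sqrt{s\log(d\vee n)/N}$. Their proof compares each gradient step with its population counterpart. The difference is expanded about the true parameter, and the Taylor remainder is bounded by a cubic sum in the covariates. This produces a quadratic recursion for the error, which contracts once the error is $o(s^{-1/2})$.

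The comparison with the population step can be omitted. The sample Hessian is bounded below by the Gram matrix of the uncensored observations, and above by the Gram matrix of all observations plus a constant. Neither bound involves the parameter. Concentration of the entries of two matrices therefore makes every gradient step a contraction on sparse vectors, and no remainder arises. YZL note the population form of these bounds in their Remark~1. The two sides also appear in \citet{jz}, as a restricted eigenvalue condition and as a coordinatewise majorization. That curvature bounds on the sample loss give global convergence of IHT is known from \citet{jtk}.

In the distributed setting a single extra term appears, the difference between the local and the pooled Hessian. Analyzing surrogate losses through this difference is an idea of \citet{ssz}, developed by \citet{fgw} and, under sparsity constraints, by \citet{liu}. The bound we need is of the kind established by \citet{mbm}, and we prove it in a few lines by their covering method. One linear recursion then yields all three theorems. Since the events we use do not refer to the iterates, the dependence of the iterates on the data needs no separate treatment. In YZL, by contrast, the remainder bound is stated for a given parameter and then applied at the iterates.

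Section~\ref{sec:model} recalls the model and the algorithms. Section~\ref{sec:rates} states the results and compares them with those of YZL, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{The Tobit model and IHT}\label{sec:model}

\subsection{Local IHT for the Tobit model}

We observe independent copies of $(\vx,y)$, where $\vx=(1,x_1,\dots,x_d)'$,
\[
y=\max\{\vx'\vbeta^*+\sigma^*\xi,\,0\},
\]
and $\xi\sim\mathcal N(0,1)$ is independent of $\vx$. Following \citet{olsen}, the parameter is $\vt=(\vd,\gamma)=(\vbeta/\sigma,1/\sigma)\in\mathbb R^{d+2}$, with true value $\vt^*$. Put
\[
D=I_{y>0},\qquad \vw=(\vx',-y)'.
\]
With $\Phi$ the standard normal distribution function, the negative log-likelihood of one observation is, up to a constant,
\begin{equation}\label{eq:loss}
\ell(\vt)=D\left\{\tfrac12(\vw'\vt)^2-\log\gamma\right\}-(1-D)\log\Phi(-\vw'\vt).
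\end{equation}
Let $\widehat\cL$ be the average of $\ell$ over $n$ observations. The operator $P_{s,C^*}$ keeps $s$ entries of $\vd$ of largest magnitude, sets the other entries of $\vd$ to zero, and replaces $\gamma$ by $\max\{\gamma,C^*\}$. Local IHT with step size $\eta$ is
\[
\vt^0_{local}=\vt_{int},\qquad
\vt^{t+1}_{local}=P_{s,C^*}\big(\vt^t_{local}-\eta\nabla\widehat\cL(\vt^t_{local})\big).
\]

\subsection{Distributed IHT for the Tobit model}

Now let $M$ machines hold $n$ observations each, and put $N=nM$. Write $\cL_1$ for the average of $\ell$ over the sample $\cH_1$ of the first machine, and $\cL_N$ for the average over all observations. Given an estimate $\vtb$, one round of communication delivers $\nabla\cL_N(\vtb)$ to the first machine. That machine forms the surrogate gradient
\begin{equation}\label{eq:surrogate}
\nabla\widetilde\cL(\vt)=\nabla\cL_1(\vt)-\nabla\cL_1(\vtb)+\nabla\cL_N(\vtb)
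\end{equation}
and runs $T$ steps of the inner loop
\[
\vt^0_{inner}=\vtb,\qquad
\vt^{t+1}_{inner}=P_{s,C^*}\big(\vt^t_{inner}-\eta\nabla\widetilde\cL(\vt^t_{inner})\big).
\]
The outer loop starts from $\vt^0_{dis}=\vt_{int}$. In round $q=0,\dots,Q-1$ it takes $\vtb=\vt^q_{dis}$ and returns $\vt^{q+1}_{dis}=\vt^T_{inner}$. When $M=1$, the inner loop is local IHT.

\section{Convergence and statistical rates}\label{sec:rates}

Fix any $A>0$. \emph{With high probability} means with probability at least $1-(d\vee n)^{-A}$. The positive constants $c$ and $C$ depend only on $A$ and on the constants in the assumptions, and $a\lesssim b$ means $a\le Cb$. Set
\[
k=2s+s_0+1,\qquad r_n=\sqrt{\frac{s\log(d\vee n)}{n}},\qquad r_N=\sqrt{\frac{s\log(d\vee n)}{N}}.
\]
Throughout, $n\ge3$, $\max\{1,s_0\}\le s\le d+1$ and $\log d\lesssim n$.

\begin{itemize}
\item \textbf{Assumption 1 (Parameters)}: $C^*$ is a constant in $(0,\gamma^*)$, $\|\vbeta^*\|_0=s_0$ and $\|\vbeta^*\|_2\le C$.
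\item \textbf{Assumption 2 (Sparse eigenvalues)}: For positive constants $C_1,\tilde C_2$ and all $k$-sparse unit vectors $\vu$,
\[
E[D(\vw'\vu)^2]\ge C_1,\qquad E[(\vw'\vu)^2]\le\tilde C_2.
\]
Moreover, with $C_2=\tilde C_2+(C^*)^{-2}$,
\[
\rho:=\left(1+\sqrt{\frac{s_0}{s}}\right)\frac{C_2-C_1}{C_2+C_1}
\]
is bounded by a constant less than one.
\item \textbf{Assumption 3 (Design)}: $E\exp\big(\sum_{j=1}^d\alpha_jx_j\big)\le\exp(C^2\|\alpha\|_2^2/2)$ for all $\alpha\in\mathbb R^d$.
\item \textbf{Assumption 4 (Feasible start)}: $\|\vd_{int}\|_0\le s$ and $\gamma_{int}\ge C^*$.
\end{itemize}
The step size is always $\eta=2/(C_1+C_2)$, and we put $\kappa=(1+\rho)/2<1$.

\begin{remark}
These are the assumptions of YZL, less their condition $s=O(s_0)$. The block matrices in their Assumption~2 are $D\vw\vw'$ and $\vw\vw'$. (The strict inequality printed between the two quadratic forms must be read as $\le$, since the forms agree at the last coordinate vector.) The convention $\log d\lesssim n$ follows from their condition $s^2\log(d\vee n)=o(n)$. In their one-step bound, where that condition is not imposed, it is tacit and cannot be dropped; see Proposition~\ref{prop}(c).
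\end{remark}

We begin with a single machine.

\begin{theorem}[Local IHT]\label{thm:1}
Under Assumptions 1--4, with high probability, for every initial value and every $t\ge0$,
\[
\|\vt^{t+1}_{local}-\vt^*\|_2\le\left(\rho+Cs\sqrt{\frac{\log(d\vee n)}{n}}\right)\|\vt^t_{local}-\vt^*\|_2+Cr_n.
\]
If $s^2\log(d\vee n)\le cn$, then on the same event
\[
\|\vt^T_{local}-\vt^*\|_2\lesssim r_n\qquad\text{for all }\ T\ge C\log\frac{n\|\vt_{int}-\vt^*\|_2^2}{s\log(d\vee n)}.
\]
\end{theorem}

This is Theorem~1 of YZL without the term $C\sqrt s\|\vt^t_{local}-\vt^*\|_2^2$ and without the hypothesis $\sqrt s\|\vt_{int}-\vt^*\|_2=o(1)$. Next we treat one round of the distributed method.

\begin{theorem}[Inner loop]\label{thm:2}
Let Assumptions 1--3 hold and let $s^2\log(d\vee n)\le cn$. With high probability, for every $\vtb$ that satisfies Assumption~4 and $\|\vtb-\vt^*\|_2\le n$, and every $T\ge0$,
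\begin{equation}\label{eq:inner}
\|\vt^T_{inner}-\vt^*\|_2\le(\kappa^T+Cr_n)\|\vtb-\vt^*\|_2+Cr_N.
\end{equation}
In particular,
\begin{equation}\label{eq:inner2}
\|\vt^T_{inner}-\vt^*\|_2\lesssim r_n\|\vtb-\vt^*\|_2+r_N
\quad\text{for all }\ T\ge C\log\frac{\min\{n,\,N\|\vtb-\vt^*\|_2^2\}}{s\log(d\vee n)}.
\end{equation}
\end{theorem}

Theorem~2 of YZL assumes $\sqrt s\|\vtb-\vt^*\|_2=o(1)$ and has the larger bound
\begin{equation}\label{eq:yzl}
\sqrt s\,r_n\|\vtb-\vt^*\|_2+\sqrt s\,\|\vtb-\vt^*\|_2^2+r_N.
\end{equation}
Repeating \eqref{eq:inner2} gives the pooled rate, with no restriction on $M$.

\begin{theorem}[Distributed IHT]\label{thm:3}
Let Assumptions 1--4 hold, with $s^2\log(d\vee n)\le cn$ and $\|\vt_{int}-\vt^*\|_2\le n$. If
\[
T\ge C\log\frac{n}{s\log(d\vee n)},\qquad Q\ge\frac{6\log N}{\log\{n/(s\log(d\vee n))\}},
\]
then with high probability
\[
\|\vt^Q_{dis}-\vt^*\|_2\lesssim\sqrt{\frac{s\log(d\vee n)}{N}}.
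\]
If also $\log(d\vee n)\le n^{1-a}$ for some $a>0$, then $Q\ge(12/a)\log N/\log n$ suffices.
\end{theorem}

For the distributed method YZL state the counts
\begin{equation}\label{eq:counts}
T\asymp\log\frac{n\|\vtb-\vt^*\|_2^2}{s\log(d\vee n)},\qquad Q\asymp\frac{\log N}{\log n}.
\end{equation}
By \eqref{eq:inner}, their $T$ suffices when $M$ is bounded or when $\|\vtb-\vt^*\|_2\ge r_n^{1-a}$ for a fixed $a>0$. It always suffices once the $n$ in its numerator is changed to $N$. By Theorem~\ref{thm:3}, their $Q$ suffices when $\log(d\vee n)\le n^{1-a}$. We do not prove \eqref{eq:counts} without these qualifications, because it is then false. The following result shows this, and is not used in proving the theorems.

\begin{proposition}\label{prop}
There is a model satisfying Assumptions 1--3, with $s$ and $s_0$ fixed, that behaves as follows when $n\to\infty$. In (a) and (b), $d=\lceil e^{n/\log n}\rceil$, $N=n^2$ and the start is feasible with $\|\vt_{int}-\vt^*\|_2=2r_n$. Thus the hypotheses of YZL hold and both counts in \eqref{eq:counts} are bounded.
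\begin{enumerate}
\item[(a)] With probability tending to one, the error after any fixed number of inner steps is of order at least $r_n$, whereas \eqref{eq:yzl} is $O(r_n^2)$.
\item[(b)] With probability tending to one, the error after any fixed number $Q$ of rounds is of order at least $r_n^{Q+1}\gg r_N$, however long the inner loops are.
\item[(c)] If instead $(\log d)/n\to\infty$ and $\vt_{int}=\vt^*$, then $P(\|\vt^1_{local}-\vt^*\|_2>Kr_n)\gg d^{-A}$ for all fixed $K,A>0$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The convergence of IHT in the Tobit model comes from the fact that a censored observation carries a curvature weight between zero and one. On one machine, this fact and entrywise concentration are enough. On several machines, one also needs the local and pooled Hessians to be close. Neither case requires a warm start.

The argument should carry over to other smooth losses whose Hessians lie between two parameter-free matrices. Probit and logistic regression are not of this kind, because they have no uncensored observations to supply the lower bound.

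\appendix
\section*{Appendix: Proofs}

We prove Theorem~\ref{thm:2} first and read off the other two theorems from it. The three lemmas it uses are proved afterwards. We need the following notation and standard facts.

\begin{itemize}
\item For an index set $J$, the vector $\vu_J$ is $\vu$ with the entries outside $J$ set to zero. For a symmetric matrix $B$, let $\|B\|_{(k)}$ be the maximum of $|\vu'B\vu|$ over $k$-sparse unit vectors. This is the largest operator norm of a principal submatrix of order at most $k$, so
\begin{equation}\label{eq:sparse}
\|(B\vu)_J\|_2\le\|B\|_{(k)}\|\vu\|_2\qquad\text{if }|J\cup\supp\vu|\le k.
\end{equation}

\item The function $h=-(\log\Phi)''$ satisfies $0<h<1$ \citep{sampford} and has a bounded derivative \citep{jz}.\footnote{For a direct check, differentiate $\log\int_0^\infty e^{at-t^2/2}dt$ three times. This shows that $-h'(a)$ is the third central moment of $X_a$, an $\mathcal N(a,1)$ variable conditioned to be positive. Now $E|X_a-\max\{a,0\}|^3\le2E|\xi|^3$, because for $a\ge0$ the conditioning event has probability at least $1/2$, and for $a<0$ the variable $X_a$ is stochastically smaller than $X_0$.} From \eqref{eq:loss}, with $u_\gamma$ the last entry of $\vu$,
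\begin{equation}\label{eq:hess}
\vu'\nabla^2\ell(\vt)\vu=\{D+(1-D)h(-\vw'\vt)\}(\vw'\vu)^2+D\gamma^{-2}u_\gamma^2.
\end{equation}

\item A product of two sub-Gaussian variables is sub-exponential. By Bernstein's inequality, the mean of $m$ i.i.d.\ variables of bounded sub-exponential norm is within $C(\sqrt{z/m}+z/m)$ of its expectation with probability at least $1-2e^{-z}$ \citep[Sections 2.7--2.8]{vershynin}.

\item Since $0\le y\le|\vx'\vbeta^*|+|\xi|/C^*$, Assumptions 1 and 3 show that $\vw'\vu$ has sub-Gaussian norm at most $C$ whenever $\|\vu\|_2\le1$.
\end{itemize}
As $A$ is arbitrary, we may intersect a fixed number of high-probability events.

\subsection*{Proof of Theorem \ref{thm:2}}

Work on the events of Lemmas \ref{lem:gram} and \ref{lem:grid}. Write $\vt^t=\vt^t_{inner}$, $e_t=\|\vt^t-\vt^*\|_2$ and $\vv=\vt^t-\eta\nabla\widetilde\cL(\vt^t)$. Let $B_1(\vt)$ be the average of $\nabla^2\cL_1$ over the segment from $\vt^*$ to $\vt$, so that
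\[
\nabla\cL_1(\vt)-\nabla\cL_1(\vt^*)=B_1(\vt)(\vt-\vt^*),
\]
and define $B_N$ from $\cL_N$ in the same way. Then \eqref{eq:surrogate} gives the identity
\begin{equation}\label{eq:id}
\vv-\vt^*=\{I-\eta B_1(\vt^t)\}(\vt^t-\vt^*)+\eta\{B_1(\vtb)-B_N(\vtb)\}(\vtb-\vt^*)-\eta\nabla\cL_N(\vt^*).
\end{equation}
On both segments $\gamma\ge C^*$, and the segment to $\vtb$ lies in the set $\Theta$ of Lemma~\ref{lem:grid}. Hence Lemma~\ref{lem:gram} and Lemma~\ref{lem:grid} give, respectively,
\[
\|I-\eta B_1(\vt^t)\|_{(k)}\le\frac{C_2-C_1}{C_2+C_1}+C\sqrt s\,r_n,
\qquad \|B_1(\vtb)-B_N(\vtb)\|_{(k)}\le Cr_n.
\]
Let $J$ be the set that Lemma~\ref{lem:ht} attaches to $\vv$. It contains $\supp\vt^*$, and its union with either $\supp\vt^t$ or $\supp\vtb$ has at most $k$ elements. Restrict \eqref{eq:id} to $J$. Bound the first two terms by \eqref{eq:sparse}, and the third by $\eta\sqrt k\|\nabla\cL_N(\vt^*)\|_\infty\le Cr_N$. Lemma~\ref{lem:ht} then yields
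\begin{equation}\label{eq:rec}
e_{t+1}\le(\rho+C\sqrt s\,r_n)e_t+Cr_ne_0+Cr_N.
\end{equation}
For small $c$ the coefficient of $e_t$ is at most $\kappa$, and summing a geometric series gives \eqref{eq:inner}. For $T$ as in \eqref{eq:inner2}, either $\kappa^T\le r_n$ or $\kappa^Te_0\le r_N$. \qed

\subsection*{Proof of Theorem \ref{thm:1}}

Take $M=1$ above. The middle term of \eqref{eq:id} is zero, so Lemma~\ref{lem:grid} is not used and no bound on $e_0$ or $r_n$ is needed. Inequality \eqref{eq:rec} without its middle term is the first claim. If $s^2\log(d\vee n)\le cn$, it gives $e_T\le\kappa^Te_0+Cr_n$, and $\kappa^Te_0\le r_n$ for the stated $T$. \qed

\subsection*{Proof of Theorem \ref{thm:3}}

Put $E_q=\|\vt^q_{dis}-\vt^*\|_2$. The event of Theorem~\ref{thm:2} covers all $\vtb$ at once, and every iterate satisfies Assumption~4. So if $E_q\le n$ and $c$ is small, \eqref{eq:inner2} gives
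\[
E_{q+1}\le Cr_nE_q+Cr_N\le r_n^{1/2}E_q+Cr_N\le n,
\]
with $r_n^{1/2}\le1/2$. By induction, $E_Q\le nr_n^{Q/2}+2Cr_N$. The choice of $Q$ makes $r_n^{Q/2}\le N^{-3/2}$, and $nN^{-3/2}\le r_N$. For the last assertion, $s^2\log(d\vee n)\le n$ implies
\[
\frac{n}{s\log(d\vee n)}\ge\sqrt{\frac{n}{\log(d\vee n)}}\ge n^{a/2},
\]
so the stated $Q$ is large enough. \qed

\subsection*{Technical Lemmas}

Let $G_-$ and $G_+$ be the averages of $D\vw\vw'$ and $\vw\vw'$ over $\cH_1$.

\begin{lemma}\label{lem:gram}
Under Assumptions 1--3, with high probability, $\|\nabla\cL_N(\vt^*)\|_\infty\le Cr_N/\sqrt s$ and
\[
C_1-C\sqrt s\,r_n\le\vu'G_-\vu\le\vu'\nabla^2\cL_1(\vt)\vu\le\vu'G_+\vu+(C^*)^{-2}\le C_2+C\sqrt s\,r_n
\]
for all $k$-sparse unit vectors $\vu$ and all $\vt$ with $\gamma\ge C^*$.
\end{lemma}

\begin{proof}
The two inner inequalities follow from \eqref{eq:hess} and $0<h<1$. By Bernstein's inequality and a union bound, all entries of $G_\pm-EG_\pm$ are at most $C\sqrt{\log(d\vee n)/n}$ in magnitude. As $\|\vu\|_1^2\le k\le4s$, Assumption~2 gives the two outer inequalities.

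Since $E(\xi\mid\xi\le a)=-\Phi'(a)/\Phi(a)$, the score is
\[
\nabla_{\vd}\ell(\vt^*)=-\vx\,E(\xi\mid\vx,y),\qquad\nabla_\gamma\ell(\vt^*)=y\xi-\sigma^*D.
\]
The first part has mean zero by independence, and the second by Gaussian integration by parts. By Jensen's inequality $E(\xi\mid\vx,y)$ is sub-Gaussian, so every entry is sub-exponential. Bernstein's inequality and a union bound give the claim for $\nabla\cL_N(\vt^*)$.
\end{proof}

YZL deduce the next inequality from Lemma~1 of \citet{jtk}. Here is a direct proof.

\begin{lemma}\label{lem:ht}
For $\vv\in\mathbb R^{d+2}$, let $S$ be the set of $s$ indices kept by $P_{s,C^*}$ in the $\vd$-part, and let $J=S\cup\supp\vt^*$. Under Assumption~1,
\[
\|P_{s,C^*}(\vv)-\vt^*\|_2\le\big(1+\sqrt{s_0/s}\big)\|(\vv-\vt^*)_J\|_2.
\]
\end{lemma}

\begin{proof}
Let $R=\supp\vd^*\setminus S$ and $F=S\setminus\supp\vd^*$. Raising the last entry to $C^*$ moves it towards $\gamma^*$, so the left side is at most $\|(\vv-\vt^*)_J-\vv_R\|_2$. This proves the claim if $R$ is empty. Otherwise $|F|=s-s_0+|R|$ and $|R|\le s_0$, so $|R|/|F|\le s_0/s$. No entry of $\vv$ on $R$ exceeds in magnitude an entry on $F$, and $\vt^*$ vanishes on $F$. Hence
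\[
\|\vv_R\|_2^2\le\frac{s_0}{s}\|\vv_F\|_2^2\le\frac{s_0}{s}\|(\vv-\vt^*)_J\|_2^2,
\]
and the triangle inequality finishes the proof.
\end{proof}

The last lemma is needed only when $M>1$. Let $H(\vt)=E\nabla^2\ell(\vt)$ and
\[
\Theta=\{\vt:\ \gamma\ge C^*,\ \|\vt-\vt^*\|_0\le k,\ \|\vt-\vt^*\|_2\le n\}.
\]

\begin{lemma}\label{lem:grid}
Let Assumptions 1 and 3 hold, let $r_n\le1$, and let $(\cL,m)$ be $(\cL_1,n)$ or $(\cL_N,N)$. With high probability,
\[
\sup_{\vt\in\Theta}\|\nabla^2\cL(\vt)-H(\vt)\|_{(k)}\le C\sqrt{\frac{s\log(d\vee m)}{m}}\le Cr_n.
\]
\end{lemma}

\begin{proof}
Put $p=d\vee m$ and $\lambda=s(\log p)/m$. Since $\log(d\vee m)/m$ decreases for $m\ge3$, we have $\lambda\le r_n^2\le1$. Let $f(\vt,\vu)$ be the quantity \eqref{eq:hess}, for $\vt\in\Theta$ and $k$-sparse $\vu$ with $\|\vu\|_2\le1$. We must show that its sample mean is uniformly within $C\sqrt\lambda$ of its expectation.

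Round each entry of $\vt-\vt^*$ and of $\vu$ towards zero to a multiple of $p^{-A-4}$. The rounded pairs obey the same constraints, and there are at most $p^{Cs}$ of them. Since $0\le f\le(\vw'\vu)^2+(C^*)^{-2}$, Bernstein's inequality with $z$ a large multiple of $s\log p$ gives the claim at all rounded pairs, with probability at least $1-p^{-A-1}$.

Rounding moves each vector by at most $Cp^{-A-7/2}$. Since $h$ is Lipschitz, $\gamma\ge C^*$ and $\|\vw\|_2\ge1$, it changes $f$ by at most $Z=Cp^{-A-7/2}\|\vw\|_2^3$. We have $E\|\vw\|_2^3\le Cp^{3/2}$, so $EZ\le Cp^{-A-2}$. By Markov's inequality, the sample mean of $Z$ is at most $C/p$ with probability at least $1-p^{-A-1}$. As $1/p\le\sqrt\lambda$, the claim extends to all pairs.
\end{proof}

\begin{remark}
The same proof applies to $f=D(\vw'\vu)^2$ and $f=(\vw'\vu)^2$. When $r_n\le1$, it replaces $\sqrt s\,r_n$ by $r_n$ in Lemma~\ref{lem:gram}, and hence in \eqref{eq:rec}. Apart from the last sentence of Theorem~\ref{thm:3}, the three theorems therefore hold with $s\log(d\vee n)\le cn$ in place of $s^2\log(d\vee n)\le cn$.
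\end{remark}

\subsection*{The counterexample: proof of Proposition \ref{prop}}

Take $x_1,\dots,x_d$ independent standard normal, $\vbeta^*=(1,0,\dots,0)'$, $\sigma^*=1$ and $C^*=1/2$. Then $y$ is independent of $\vx$, and $C_1I\preceq E[D\vw\vw']\preceq E[\vw\vw']\preceq3I$ for an absolute constant $C_1>0$. Choose $\tilde C_2=28$, so that $\eta\le1/16$, and fix $s\ge2$ large enough that $\rho<1$. We keep the notation of the proof of Theorem~\ref{thm:2}, and write $v_1,\dots,v_d$ for the entries of $\vv$ belonging to $x_1,\dots,x_d$. Since $s\ge2$, thresholding keeps one of these entries of largest magnitude.

\medskip\noindent(a) Here $r_n\asymp(\log n)^{-1/2}$ and $r_N=r_n/\sqrt n$. Work on the events of Lemmas \ref{lem:gram} and \ref{lem:grid}, with $n$ large. By \eqref{eq:inner}, all errors in a fixed number of rounds are $o(1)$. So the intercept is always kept and $\gamma$ is never raised, whence $e_{t+1}\ge\|\vv-\vt^*\|_\infty$. Lemma~\ref{lem:gram} also holds with $3$ in place of $\tilde C_2$, so $\eta\|B_1(\vt^t)\|_{(k)}\le1/2$. Restricting \eqref{eq:id} to the support of $\vt^t-\vt^*$, whose size is bounded, we get
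\begin{equation}\label{eq:low1}
e_{t+1}\ge ce_t-Cr_ne_0-Cr_N.
\end{equation}
With $e_0=2r_n$, a fixed number of applications proves (a).

\medskip\noindent(b) Let $X_j=(x_{ij})_{i\in\cH_1}$. We use a crude form of a bound of \citet{gluskin}: with probability tending to one, for every $\vb\in\mathbb R^n$,
\begin{equation}\label{eq:cols}
X_j'\vb\ge\tfrac12\sqrt{\log d}\,\|\vb\|_2\quad\text{for more than $2s$ indices $j$.}
\end{equation}
Indeed, for a fixed unit vector $\vb$, a column satisfies $X_j'\vb\ge\sqrt{\log d}$ and $\|X_j\|_2\le n$ with probability at least $d^{-2/3}$. Split the columns into $2s+1$ nearly equal groups. A given group has no such column with probability at most $\exp(-cd^{1/3})$. A union bound over the groups and over a $1/n$-net of the sphere, of size at most $(3n)^n$, gives \eqref{eq:cols}.

For $j\in\{1,\dots,d\}$ outside the supports of $\vt^t$ and $\vtb$, \eqref{eq:loss} and \eqref{eq:surrogate} give
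\[
-v_j/\eta=n^{-1}X_j'\vb+\nabla_j\cL_N(\vtb),
\]
where $\vb$ does not depend on $j$, and $b_i=\vw_i'(\vt^t-\vtb)$ when $D_i=1$. The bound on $G_-$ in Lemma~\ref{lem:gram} shows that $\|\vb\|_2\ge c\sqrt n\|\vt^t-\vtb\|_2$. By independence, row $j$ of $H(\vt)$ vanishes off the diagonal when $\theta_j=0$. Since $d\ge N$, Lemmas \ref{lem:gram} and \ref{lem:grid} then give $|\nabla_j\cL_N(\vtb)|\le Cr_N$. At most $2s$ indices are excluded, so we can choose $j$ as in \eqref{eq:cols} and obtain
\begin{equation}\label{eq:low2}
e_{t+1}\ge cr_n(e_0-e_t)-Cr_N.
\end{equation}
Use \eqref{eq:low1} if $e_t\ge e_0/2$, and \eqref{eq:low2} otherwise. In both cases $e_{t+1}\ge cr_ne_0-Cr_N$. Thus $E_{q+1}\ge cr_nE_q-Cr_N$ for any length of the inner loop, and (b) follows.

\medskip\noindent(c) Fix $K'>0$. All $n$ variables $\xi_i$ exceed $K'$ with probability $\Phi(-K')^n\gg d^{-A}$. Given such values, the entries $v_j=(\eta/n)\sum_ix_{ij}\xi_i$ of the first step are independent centered normal variables with variance at least $(\eta K')^2/n$. Hence $e_1\ge\max_j|v_j|\ge\eta K'\sqrt{(\log d)/n}$ with conditional probability tending to one. Take $K'>K\sqrt s/\eta$. \qed

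\end{document}
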